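# A Short Proof of Consensus Dichotomy for Laplacian Differential Inequalities with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several coordination algorithms and opinion models lead to the differential inequality $\dot x\le -L(t)x$, where $L(t)$ is the Laplacian of a finite directed graph with bounded time-varying weights. Proskurnikov and Cao showed that all its bounded solutions converge to consensus if the graph is uniformly strongly connected, and only if it is infinitely strongly connected. We give a simpler, self-contained proof of this theorem. Sufficiency follows from one scalar inequality on one time window, with no sorting of the agents and no induction. Up to a vanishing error, the sum of small powers of the distances to the maximal value grows by a fixed factor, so it can stay bounded only by tending to zero. Necessity follows from one explicit solution. We also give short proofs of the companion criteria for static, cut-balanced and leader-following networks.

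*Keywords:* multi-agent systems, consensus, differential inequality, time-varying graph

## 1. Introduction

Averaging among neighbors is a basic mechanism of distributed control and of opinion formation. In continuous time it is described by the *Laplacian flow*

$$\dot x(t)=-L(t)x(t),\tag{1}$$

where $x_i(t)$ is the value held by agent $i$ and $L(t)$ is the Laplacian of the interaction graph. Conditions for consensus in (1) are well developed. They include uniform connectivity (Moreau, 2004) and reciprocity of the interactions (Hendrickx and Tsitsiklis, 2013; Martin and Hendrickx, 2016).

Proskurnikov and Cao (2017) observed that target aggregation, optimal consensus, target surrounding and the Altafini model can all be studied through the inequality

$$\dot x(t)\le -L(t)x(t).\tag{2}$$

Their main theorem (Theorem 2 below) concerns graphs with bounded weights. It states that uniform strong connectivity forces every bounded solution of (2) to reach consensus, and that infinite strong connectivity is necessary for this property. The theory has since been carried over to discrete time (Proskurnikov, Calafiore and Cao, 2020) and to delayed interactions (Proskurnikov and Calafiore, 2020).

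The original proof of sufficiency, which builds on Proskurnikov, Matveev and Cao (2016), advances one agent at a time. It sorts the values, derives $N-1$ inequalities between the sorted values, and applies them in a downward induction. Another standard route is to bound the entries of the transition matrix of (1) from below, by induction over $N-1$ consecutive time windows. For equation (1) there is also a compactness argument, which passes to weak limits of the weights and tracks the set of maximal agents (Bentaibi et al., 2024).

In this paper we avoid these constructions by considering the single function

$$W(t)=\sum_{i=1}^N\Big(\max_j x_j(t)-x_i(t)\Big)^p$$

with a small exponent $p>0$. During one window, each agent keeps a fixed fraction $\theta$ of its distance to the initial maximum, and passes on such a fraction to the agents it influences. Along a path from the lowest agent to the highest one, this replaces a zero term of $W$ by a second copy of the largest term. The gain is a factor of at least $1+1/N$, while the loss $\theta^p$ is negligible for small $p$. For necessity, an explicit formula replaces the auxiliary Cauchy problem and the perturbation estimate of the original proof.

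Theorems 1–4 are due to Proskurnikov and Cao (2017), whose numbering we keep. The maximum principle and the one-window estimate (7) also appear in their paper, the latter in a slightly different form, and both are reproved here. The use of $W$ is, to our knowledge, new, but it has familiar relatives:

- Growing functions are the tool of the instability method of Chetaev (1961).
- Small powers of supersolutions occur in the Harnack inequality of Moser (1961).
- Fractional powers of distances between agents define the $s$-energy of Chazelle (2011).
- Summation along a path is common in energy estimates for consensus, e.g. in Motsch and Tadmor (2014).

No result of these works is used in the proofs.

Section 2 fixes the notation. Section 3 states the criteria and the key lemma, and Section 4 illustrates the lemma. The proofs are collected in Section 5, where Sections 5.1–5.4 form the complete proof of the main theorem. Section 6 concludes.

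## 2. Preliminaries and notation

The agents are indexed by $1,\dots,N$. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_S$ for the indicator vector of a set $S$ of agents. The weights $a_{ij}(t)\ge0$ are measurable, and $a_{ii}\equiv0$. The graph $G(t)$ has an arc $(j,i)$, directed from $j$ to $i$, whenever $a_{ij}(t)>0$. A *solution* of (2) is a locally absolutely continuous function $x:[0,\infty)\to\mathbb R^N$ such that, almost everywhere,

$$\mathfrak D_i:=\sum_{j}a_{ij}(x_j-x_i)-\dot x_i\ge0\qquad\forall i.$$

Each node is regarded as reachable from itself. A graph is *quasi-strongly connected* if all nodes are reachable from some node, called a root. It is *strongly connected* if every node is a root. We denote by $R(l)$ the set of nodes from which $l$ is reachable. No arc enters $R(l)$ from outside.

We use two elementary facts. The first is that $(a+b)^p\le a^p+b^p$ for $a,b\ge0$ and $0<p\le1$. The second is the following rule.

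**Derivative of a maximum.** *Let $F=\max_k f_k$, where $f_k$ are finitely many locally absolutely continuous functions. Then $F$ is locally absolutely continuous and, for almost all $t$, one has $\dot F(t)=\dot f_k(t)$ for every $k$ with $f_k(t)=F(t)$.*

Indeed, $|F(t)-F(s)|\le\sum_k|f_k(t)-f_k(s)|$. If all the functions are differentiable at $t>0$ and $f_k(t)=F(t)$, then $F-f_k\ge0$ has a minimum at $t$, so its derivative there is zero.

## 3. Dichotomy Criteria and the Key Lemma

The results of this section are proved in Section 5. The following assumption is in force throughout the paper.

**Assumption 1.** The weights are bounded. We fix $C$ such that $\sum_j a_{ij}(t)\le C$ for all $i$ and $t$.

**Lemma 1.** *Along every solution of (2), the function $M(t):=\max_i x_i(t)$ is non-increasing.*

**Definition 1.** Inequality (2) is *dichotomic* if each bounded solution converges as $t\to\infty$. It is *consensus dichotomic* if, moreover, each such limit is a multiple of $\mathbf 1$.

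**Theorem 1.** *Let the weights be constant. Then (2) is consensus dichotomic if and only if the graph is strongly connected. It is dichotomic if and only if no arc joins two different strongly connected components.*

For time-varying weights, connectivity is measured by integrals. Given $T,\delta>0$, let $H(t)$ be the graph formed by the arcs $(j,i)$ with $\int_t^{t+T}a_{ij}(s)\,ds\ge\delta$. Let $G_\infty$ be the graph formed by the arcs $(j,i)$ with $\int_0^\infty a_{ij}(s)\,ds=\infty$.

**Definition 2.** The graph $G(\cdot)$ is *uniformly strongly connected* (USC) if, for some $T,\delta>0$, all the graphs $H(t)$, $t\ge0$, are strongly connected. *Uniform quasi-strong connectivity* (UQSC) is defined in the same way. The graph is *infinitely strongly connected* (ISC) if $G_\infty$ is strongly connected.

**Theorem 2 (main theorem).** *Let Assumption 1 hold. If the graph is USC, then (2) is consensus dichotomic. If (2) is consensus dichotomic, then the graph is ISC.*

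The sufficiency part rests on the next lemma. For $T,\delta>0$ and $p\in(0,1]$, put

$$\theta:=\min(1,\delta)\,e^{-CT},\qquad \kappa:=\theta^p\Big(1+\frac1N\Big).$$

Since $\theta^p\to1$ as $p\to0$, **one has $\kappa>1$ for all small $p$.** With a solution of (2) we associate the nonnegative functions

$$z_i(t):=M(t)-x_i(t),\qquad W(t):=\sum_i z_i(t)^p,\qquad \Delta(t):=M(t)-M(t+T).$$

**Lemma 2.** *Let $t\ge0$. Suppose that a node of maximal value at time $t$ is reachable in $H(t)$ from a node $r$. Then*

$$W(t+T)+N\Delta(t)^p\ \ge\ \theta^p\big(W(t)+z_r(t)^p\big).\tag{3}$$

*In particular, if $r$ has the minimal value at time $t$, then*

$$W(t+T)+N\Delta(t)^p\ \ge\ \kappa\,W(t).\tag{4}$$

For reciprocal interactions, the necessary condition in Theorem 2 is also sufficient.

**Definition 3.** The graph is *cut-balanced* if there is $K\ge1$ such that $\sum_{i\in S,\,j\notin S}a_{ij}(t)\le K\sum_{i\in S,\,j\notin S}a_{ji}(t)$ for all sets $S$ of nodes and all $t\ge0$.

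**Theorem 3.** *Let Assumption 1 hold and the graph be cut-balanced. Then (2) is dichotomic, and along each bounded solution the functions $a_{ij}(x_j-x_i)$, $\dot x_i$ and $\mathfrak D_i$ belong to $L_1[0,\infty)$. The inequality is consensus dichotomic if and only if the graph is ISC.*

The last criterion provides a convergence rate for a special class of solutions.

**Theorem 4.** *Let Assumption 1 hold, and let the graph be UQSC and have a leader $s$, that is, $a_{sj}\equiv0$ for all $j$. Then each solution of (2) with $x(t)\ge x_s(0)\mathbf 1$ for all $t\ge0$ converges exponentially to $x_s(0)\mathbf 1$.*

## 4. Examples and Applications

### 4.1. The role of the exponent

Let $N=3$ and $a_{21}=a_{32}=1$, the other weights being zero. Take $C=T=\delta=1$. The function $x(t)=(0,-e^{-t},-te^{-t})^\top$ solves (1) and has $M\equiv0$. At $t=0$ the arc $(2,3)$ leads from the lowest agent to a highest one, and

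$$W(0)=1,\qquad W(1)=2e^{-p}.$$

Thus (3) holds with equality for $r=2$. The plain sum of distances ($p=1$) decreases over this window, whereas $W$ increases for $p<\ln2$.

### 4.2. Consensus in the Laplacian flow

Lemma 2 also gives the convergence statement of Moreau (2004), without the rate.

**Corollary 1.** *If Assumption 1 holds and the graph is UQSC, then each solution of (1) converges to a multiple of $\mathbf 1$.*

*Proof.* Both $x$ and $-x$ solve (2). By Lemma 1, $M$ is non-increasing and $m:=\min_i x_i$ is non-decreasing, so both converge. Let $U$ be the sum of the functions $W$ built from $x$ and from $-x$. Apply (3) to both solutions, with $r$ a root of $H(t)$, and add. Since

$$(M-x_r)^p+(x_r-m)^p\ge(M-m)^p\ge U/(2N),$$

we get $U(t+T)+o(1)\ge\theta^p\big(1+\frac1{2N}\big)U(t)$. For small $p$ the factor on the right exceeds $1$. As $U$ is bounded, taking upper limits gives $U\to0$. Hence $M-m\to0$. ∎

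## 5. Proofs of the Main Results

### 5.1. Proof of Lemma 1

For almost all $t$, choose $i$ with $x_i(t)=M(t)$. By the rule from Section 2, $\dot M=\dot x_i\le\sum_j a_{ij}(x_j-M)\le0$. ∎

### 5.2. Proof of Lemma 2

For $\tau\ge t$ put $w_i(\tau):=e^{C(\tau-t)}\big(M(t)-x_i(\tau)\big)$. These functions are nonnegative by Lemma 1. Inequality (2) and Assumption 1 give

$$\dot w_i\ \ge\ Cw_i+\sum_j a_{ij}(w_j-w_i)\ \ge\ \sum_j a_{ij}w_j\ \ge\ 0.\tag{5}$$

Hence $w_j(\tau)\ge w_j(t)=z_j(t)$ for all $j$. Integrating (5) over $[t,t+T]$, we obtain

$$e^{CT}\big(z_i(t+T)+\Delta(t)\big)=w_i(t+T)\ \ge\ z_i(t)+\sum_j z_j(t)\int_t^{t+T}a_{ij}(\tau)\,d\tau.\tag{6}$$

Keeping one term on the right, we find that

$$z_i(t+T)+\Delta(t)\ \ge\ \theta z_j(t)\qquad\text{if } j=i \text{ or } (j,i) \text{ is an arc of } H(t).\tag{7}$$

Take a path in $H(t)$, without repeated nodes, from $r$ to a node $k$ with $z_k(t)=0$. For a node $i\ne r$ on this path, use (7) with $j$ the predecessor of $i$. For every other node, including $r$, use (7) with $j=i$. Raise these $N$ inequalities to the power $p$ and add them.

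The sum on the left is at most $W(t+T)+N\Delta(t)^p$. On the right, the terms telescope along the path and give $\theta^p\big(W(t)+z_r(t)^p-z_k(t)^p\big)$. Since $z_k(t)=0$, this proves (3). If $r$ has the minimal value, then $z_r(t)^p\ge W(t)/N$, and (4) follows. ∎

### 5.3. Proof of Theorem 2, sufficiency part

Take $T,\delta$ from the USC condition and choose $p$ with $\kappa>1$. Every $H(t)$ is strongly connected, so (4) holds for all $t\ge0$.

For a bounded solution, the monotone function $M$ has a finite limit $M_*$. Hence $\Delta(t)\to0$. The number $\overline W:=\limsup_{t\to\infty}W(t)$ is finite, and (4) gives

$$\overline W\ge\kappa\overline W.$$

Therefore $\overline W=0$, that is, $x(t)\to M_*\mathbf 1$. ∎

### 5.4. Proof of Theorem 2, necessity part

Suppose that $G_\infty$ is not strongly connected. Then, for some node $l$, the set $S=R(l)$ in $G_\infty$ is nonempty and does not contain all nodes. No arc of $G_\infty$ enters $S$, so the function $\alpha:=\sum_{i\in S,\,j\notin S}a_{ij}$ is integrable on $[0,\infty)$. Put

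$$x(t):=\gamma(t)\mathbf 1_S,\qquad \gamma(t):=\exp\Big(-\int_0^t\alpha(\tau)\,d\tau\Big).$$

For $i\in S$ we have

$$\dot x_i=-\alpha\gamma\le-\gamma\sum_{j\notin S}a_{ij}=\sum_j a_{ij}(x_j-x_i).$$

For $i\notin S$ we have $\dot x_i=0\le\sum_j a_{ij}(x_j-x_i)$. Thus $x$ is a bounded solution of (2). Its limit $\gamma(\infty)\mathbf 1_S$ is not a multiple of $\mathbf 1$, because $\gamma(\infty)>0$. ∎

### 5.5. Proof of Theorem 1

For constant weights, USC and ISC are both equivalent to strong connectivity, so the first statement follows from Theorem 2. If no arc joins different components, then (2) splits into strongly connected systems and is therefore dichotomic.

Conversely, let an arc $(j,i)$ join different components, so that $i\notin S:=R(j)$. We use a variant of the oscillating solution of Proskurnikov and Cao (2017):

$$x(t):=\mathbf 1_S+\varepsilon\sin^2t\;\mathbf 1_{\{i\}},\qquad \varepsilon:=\frac{a_{ij}}{1+C}>0.$$

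At the nodes of $S$ both sides of (2) vanish, since no arc enters $S$. The nodes outside $S\cup\{i\}$ stay at the minimal value $0$, so (2) holds there too. Finally,

$$\sum_k a_{ik}(x_k-x_i)\ge a_{ij}-C\varepsilon=\varepsilon\ge\dot x_i.$$

Hence $x$ is a bounded solution with no limit. ∎

### 5.6. Proof of Theorem 3

The geometric weights and the summation over cuts below come from Hendrickx and Tsitsiklis (2013). Writing the weighted sum as a maximum removes the need for their equations for the sorted vector, and one function replaces their $N$ partial sums.

Let $q:=2K+1$ and

$$V(t):=\max_\sigma\sum_{i=1}^N q^i x_{\sigma(i)}(t),$$

where $\sigma$ runs over all permutations. Fix a time at which (2) and the rule from Section 2 hold, and relabel the agents so that the identity attains the maximum. Then $x_1\le\dots\le x_N$, since otherwise a transposition would increase the sum. Moreover,

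$$\dot V=\sum_i q^i\dot x_i\le\sum_{i,j}q^ia_{ij}(x_j-x_i)-\sum_i\mathfrak D_i.$$

For $1\le k<N$ put

$$g_k:=x_{k+1}-x_k\ge0,\qquad \alpha_k:=\sum_{i\le k<j}a_{ij},\qquad \beta_k:=\sum_{j\le k<i}a_{ij}.$$

Expand each $|x_j-x_i|$ as the sum of the gaps $g_k$ between $i$ and $j$. Use $q^i\le q^k$ when $i\le k$, and $q^i\ge q^{k+1}$ when $i>k$. This gives

$$\sum_{i,j}a_{ij}\big[q^i(x_j-x_i)+|x_j-x_i|\big]\le\sum_k g_k\big[(q^k+1)\alpha_k-(q^{k+1}-1)\beta_k\big].$$

The right-hand side is nonpositive, because $\alpha_k\le K\beta_k$ and $K(q^k+1)\le2Kq^k\le q^{k+1}-1$. Consequently,

$$\dot V\le-\sum_{i,j}a_{ij}|x_j-x_i|-\sum_i\mathfrak D_i.\tag{8}$$

This inequality does not depend on the labeling, so it holds for almost all $t$.

Along a bounded solution $V$ is bounded. By (8), the functions $a_{ij}(x_j-x_i)$ and $\mathfrak D_i$ are integrable. Then so is $\dot x_i$, and $x$ converges.

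If $(j,i)$ is an arc of $G_\infty$, the integrability of $a_{ij}|x_j-x_i|$ forces $x_i$ and $x_j$ to have the same limit. Hence ISC implies consensus dichotomy. The converse was proved in Section 5.4. ∎

### 5.7. Proof of Theorem 4

Since $\dot x_s\le0$ and $x_s(t)\ge x_s(0)$, the leader's value is constant, and it is minimal at all times. No arc enters $s$, so $s$ is the root of every $H(t)$. Thus (4) holds for all $t\ge0$. Choose $p$ with $\kappa>1$ and an integer $n\ge1$ with $\kappa^n\ge2N$.

The function $d:=M-x_s(0)$ is non-increasing, and $d^p\le W\le Nd^p$. Write (4) at the times $t+kT$, $k=0,\dots,n-1$, multiply by $\kappa^{-k-1}$ and add. Since $\Delta(t+kT)\le d(t)-d(t+nT)$, we get

$$d(t)^p\le W(t)\le\kappa^{-n}W(t+nT)+\frac{N}{\kappa-1}\big(d(t)-d(t+nT)\big)^p.$$

The first term on the right is at most $d(t)^p/2$. Therefore

$$d(t+nT)\le(1-\eta)\,d(t),\qquad \eta:=\Big(\frac{\kappa-1}{2N}\Big)^{1/p}\in(0,1).$$

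Since $0\le x_i-x_s(0)\le d$ for all $i$, the convergence is exponential. ∎

## 6. Conclusions

For bounded weights and a uniformly strongly connected graph, the consensus dichotomy of (2) reduces to the scalar inequality (4). Once the maximal value settles, any remaining disagreement, measured by a small power of the distances, is amplified from one window to the next. A bounded solution therefore has to reach consensus. The same lemma covers leader-following networks and the Laplacian flow under uniform quasi-strong connectivity. The gap between the USC and ISC conditions for general graphs is not addressed here.
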